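# Large Completed Studies Drive the Estimated Surrogate Resilience Probability to Zero or One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience probability is the chance that a treatment which improves a surrogate marker in a new study harms the primary outcome. Hsiao and Parast (2026) estimate it by fitting a Gaussian process with a radial basis function kernel to $K$ completed studies, and their theory covers studies of bounded size. We ask what happens when the size $n$ of those studies grows. Suppose the study-specific conditional mean functions contain a finitely smooth component, however small, whose spectral density decays like $|\omega|^{-\alpha}$. We determine the joint maximum likelihood estimates of the mean, process variance, lengthscale and error variance, with exact leading constants and for any number of studies. The fitted process variance vanishes like $(\log n)^{-1/2}$. The fitted between-study variance of the treatment effect vanishes like $(\log n/n)^{1/\alpha}$. As a result, the estimated resilience probability approaches zero or one. With many studies and a positive average effect it tends to zero even if the true risk is close to one half, and its bootstrap interval has limiting coverage zero. A two-stage estimator avoids the problem.

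**Keywords:** fixed-domain asymptotics, Gaussian process, meta-analysis, model misspecification, surrogate paradox

## 1 Introduction

When the primary outcome of a clinical trial is slow or expensive to obtain, treatments are often judged by their effect on a surrogate marker. The danger is the surrogate paradox, in which the treatment improves the marker and harms the outcome (Chen et al., 2007; VanderWeele, 2013). Several methods attach a probability to this event. Elliott et al. (2015) use normal trial-level random effects. Hsiao et al. (2025) let the conditional mean of the outcome given the marker vary at random over a functional class, and call the resulting probability of harm the resilience probability. In that work the analyst chooses the variance parameters. Hsiao and Parast (2026) learn them from $K$ completed studies, by maximizing a Gaussian process likelihood with a spline mean and a radial basis function (RBF) kernel.

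The theory for this last method assumes that the kernel is exactly right and that every completed study has bounded size. Confirmatory trials, however, tend to be large. A large trial resolves fine detail in the conditional mean, and the likelihood must account for that detail even though it has little bearing on an average treatment effect. *What does the estimated resilience probability converge to when the completed studies are large and the kernel is only approximately right?*

We show that it degenerates. Add to the assumed model an arbitrarily small multiple of a finitely smooth process, such as a Matérn process. The true resilience probability barely moves. The likelihood, however, comes to describe all differences between studies, including shifts of the entire curve, as rapid oscillations. Such oscillations average out over the patients of the new study, so the fitted model concludes that the treatment effect does not vary between studies.

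The closest earlier results concern Gaussian process regression. For a correctly specified RBF kernel on a fixed domain, Qaqish et al. (2026) prove that the joint maximum likelihood estimate of the three covariance parameters is consistent and asymptotically normal. It is well known that the lengthscale must shrink if this kernel is to fit finitely smooth functions efficiently (van der Vaart and van Zanten, 2007). Hadji and Szabó (2021) analyze the likelihood choice of lengthscale in a sequence-model approximation, with the process variance fixed, and show that credible sets for the function undercover. Pramanick and Karvonen (2026) study lengthscale estimates for deterministic responses. Karvonen and Bachoc (2025) study the scale estimate for a fixed kernel of the wrong smoothness. Stein (1999) and Karvonen and Oates (2026) warn that RBF conditional variances are too small.

The resilience probability depends on a different quantity, the unconditional variance of an integral of a new curve. As the lengthscale shrinks, this variance is governed by the product of the process variance and the lengthscale, so the two must be analyzed together. To our knowledge, their joint behavior under a misspecified RBF kernel has not been determined. We obtain it, with constants, for the exact likelihood with a random design, an unknown mean and an unknown error variance.

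## 2 Methods

### 2.1 Notation and Meta-Analytic Setting

The surrogate takes values in $[0,1]$, and $\|\cdot\|$ denotes the norm of $L^2[0,1]$. In arm $g\in\{0,1\}$ of completed study $k\le K$ we observe $n$ pairs $(S_{igk},Y_{igk})$, where
$$
Y_{igk}=f_{kg}(S_{igk})+\varepsilon_{igk},\qquad f_{kg}=m_g+W_{kg}+U_{kg}. \tag{1}
$$
Here $m_g$ is a fixed mean, $W_{kg}$ is a smooth study-level deviation, and $U_{kg}$ is a rougher one. Hsiao and Parast (2026) take $W_{kg}$ to be an RBF process and $U_{kg}=0$.

In Study $K+1$ we observe only $N$ surrogate values per arm, with densities $h_0$ and $h_1$. Define
$$
\Delta_k=\int f_{k1}h_1-\int f_{k0}h_0,\qquad k=1,\dots,K+1.
$$
Thus $\Delta_{K+1}$ is the treatment effect in the new study, and larger values are better. Under the assumptions below, the $\Delta_k$ are independent $N(\mu,V)$ variables with $V>0$. The resilience probability is
$$
p_0=\Pr(\Delta_{K+1}<0)=\Phi(-\mu/\sqrt V).
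$$

### 2.2 The Likelihood-Based Estimate

Let $m_\beta=\sum_{l=1}^L\beta_lB_l$ for a fixed basis $B_1,\dots,B_L$. In each arm, the working model treats the studies as independent and Gaussian. It has mean $m_\beta$, kernel $\sigma^2\exp\{-(s-t)^2/(2\theta^2)\}$ and error variance $v^2$. Write $\psi=(\beta,\sigma^2,\theta,v^2)$. For an arbitrary fixed $b\ge1$, let $\widehat\psi_g$ maximize the working likelihood over
$$
\Psi_n=\{\psi:\ |\beta|\le n^b,\ \ \sigma^2,\theta,v^2\in[n^{-b},n^b]\}. \tag{2}
$$
We will see that the maximizer is interior with probability tending to one. Put $\widehat m_g=m_{\widehat\beta_g}$.

Hsiao and Parast simulate outcomes for the new study from the fitted model and record how often the difference in means is negative. Writing $S_{ig}$ for the new surrogates, the probability they simulate is $\widehat p=\Phi(-\widehat\mu/\widehat V^{1/2})$, where
$$
\widehat\mu=\frac1N\sum_i\{\widehat m_1(S_{i1})-\widehat m_0(S_{i0})\},\qquad
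\widehat V=\sum_g\Big\{\frac{\widehat\sigma_g^2}{N^2}\sum_{i,j}e^{-(S_{ig}-S_{jg})^2/(2\widehat\theta_g^2)}+\frac{\widehat v_g^2}{N}\Big\}. \tag{3}
$$

### 2.3 A Two-Stage Alternative

For comparison, estimate each $f_{kg}$ separately by averaging the outcomes within $\lceil\sqrt n\rceil$ equal bins, with the value zero on empty bins. Call the result $\widetilde f_{kg}$, and set
$$
\widetilde\Delta_k=\frac1N\sum_i\{\widetilde f_{k1}(S_{i1})-\widetilde f_{k0}(S_{i0})\}.
$$
For $K\ge2$, let $t_K$ be the one-sample $t$ statistic of $\widetilde\Delta_1,\dots,\widetilde\Delta_K$. The two-stage estimate is $\widetilde p=\Phi(-t_K/\sqrt K)$.

## 3 Properties and Inference

### 3.1 Asymptotic Properties

All limits are taken as $n\to\infty$. The number of studies $K=K_n\ge1$ may be fixed or may grow at any rate.

**Assumption 1 (Completed Studies).** The surrogates, errors and processes in (1) are mutually independent, and their laws do not depend on $k$. In arm $g$, the errors are $N(0,\tau_g^2)$ with $\tau_g>0$. The surrogates have a density $q_g$ that is bounded above and away from zero on $[0,1]$.

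**Assumption 2 (Rough Component).** The process $U_{kg}$ is continuous, centered, stationary and Gaussian, with covariance $(2\pi)^{-1}\int\rho_g^*(\omega)e^{i\omega(s-t)}d\omega$. The function $\rho^*_g$ is bounded, and $\rho_g^*(\omega)\sim a_g|\omega|^{-\alpha}$ as $|\omega|\to\infty$, for some $a_g>0$ and $\alpha>1$.

**Assumption 3 (Smooth Components).** The functions $B_l$ are continuous and linearly independent, and $m_g=m_{\beta_g^*}$ for some $\beta_g^*$. The process $W_{kg}$ is continuous, centered and Gaussian. For some $\kappa>(\alpha-1)/2$, each $B_l$ extends to an element of the Sobolev space $H^\kappa(\mathbb R)$, and $W_{kg}$ extends to a random element of that space with finite expected squared norm.

**Assumption 4 (Study $K+1$).** The new surrogates are independent draws from bounded densities $h_0,h_1$ on $[0,1]$, independent of the completed studies, and $N=N_n\to\infty$.

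Any positive multiple of a Matérn process of smoothness $\nu$ satisfies Assumption 2 with $\alpha=2\nu+1$. Assumption 3 allows $W_{kg}$ to be zero, an RBF process, a random intercept, or a random polynomial or trigonometric polynomial. It allows polynomial bases for every $\alpha$, and cubic splines with simple knots for $\alpha<8$. The latter range includes $\nu=1/2$, $3/2$ and $5/2$.

Let $\overline m_g$ be the $L^2[0,1]$ projection of $K^{-1}\sum_{k\le K}f_{kg}$ onto the span of the basis. Define
$$
D_g=\frac1K\sum_{k=1}^K\|f_{kg}-\overline m_g\|^2,\qquad
\Lambda_n=\Big(1-\frac1\alpha\Big)\log n,\qquad
\Omega_{n,g}=\Big(\frac{3a_gn}{2\tau_g^2\Lambda_n}\Big)^{1/\alpha}.
$$
The quantity $D_g$ is the actual dispersion of the curves, which is what $\sigma^2$ is meant to describe.

**Theorem 1 (Limit of the Fitted Model).** *Under Assumptions 1–3, $D_g$ and $1/D_g$ are bounded in probability. Moreover, in probability,*
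$$
\sup_{[0,1]}|\widehat m_g-\overline m_g|\to0,\qquad
\widehat v_g^2\to\tau_g^2,\qquad
\frac{\Omega_{n,g}\,\widehat\theta_g}{\sqrt{2\Lambda_n}}\to1,\qquad
\frac{\sqrt{\Lambda_n}\,\widehat\sigma_g^2}{D_g}\to\frac{3\sqrt\pi}{4}.
$$

The proof is in Appendix A. It is guided by the following heuristic, in the manner of Whittle (1953). The working spectral density has height $A=\sqrt{2\pi}\sigma^2\theta$, and it falls to the noise level at the frequency $\Omega=\{2\log(nA)\}^{1/2}/\theta$. Minus twice the log likelihood per study then contains three competing terms:
$$
\frac{2\Omega}{3\pi}\log(nA)+\frac{a_gn\,\Omega^{1-\alpha}}{\pi(\alpha-1)\tau_g^2}+\frac{D_g}{A}.
$$
They come from the log determinant, the frequencies above $\Omega$, and the low frequencies, respectively. Balancing the first two gives $\Omega=\Omega_{n,g}$. Balancing the first and third gives $A=3\pi D_g/(2\Omega)$. In effect, the dispersion $D_g$ is spread over all the resolved frequencies, and little of it remains at the low frequencies that determine the treatment effect.

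Now put
$$
\overline\mu=\int\overline m_1h_1-\int\overline m_0h_0,\qquad
V_n=\sum_g\Big\{\frac{3\pi D_g\|h_g\|^2}{2\,\Omega_{n,g}}+\frac{\tau_g^2}{N}\Big\}.
$$

**Theorem 2 (Collapse of $\widehat p$).** *Suppose Assumptions 1–4 hold and $\mu\ne0$. Then $\widehat V/V_n\to1$ and $\widehat p-\mathbf 1\{\overline\mu<0\}\to0$ in probability, and*
$$
-\log\min(\widehat p,1-\widehat p)=\{1+o_P(1)\}\,\frac{\overline\mu^{\,2}}{2V_n}.
$$
*The right side has exact order $\min\{(n/\log n)^{1/\alpha},N\}$ in probability. If $K\to\infty$ and $\mu>0$, then $\widehat p\to0$ in probability, whatever the value of $p_0\in(0,1/2)$.*

This does not contradict Theorem 1 of Hsiao and Parast (2026), which assumes $U_{kg}=0$ and bounded $n$. It shows that consistency fails when those two assumptions are relaxed together, however small $U_{kg}$ is.

### 3.2 Uncertainty Quantification

Hsiao and Parast recommend a percentile bootstrap that resamples the completed studies and the new surrogates and then refits the model. The next result shows that this interval inherits the collapse, although the data do contain the information needed to estimate $p_0$.

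**Theorem 3 (Inference).** *Suppose Assumptions 1–4 hold.*

*(i) If $K\to\infty$ and $\mu>0$, the coverage of the 95% percentile bootstrap interval for $p_0$ tends to zero.*

*(ii) If $K\to\infty$, then $\widetilde p\to p_0$ in probability. If $K\ge2$ is fixed, then $t_K$ converges in distribution to a noncentral $t$ variable with $K-1$ degrees of freedom and noncentrality $-\sqrt K\,\Phi^{-1}(p_0)$.*

For fixed $K$, inverting the distribution in (ii) gives an asymptotically exact confidence interval for $p_0$. This is the classical interval for a normal tail probability (Johnson and Welch, 1940). Theorems 2 and 3 are proved in Appendix B.

## 4 An Explicit Example

Let $m_0(s)=m_1(s)=s$, $h_0(s)=1$ and $h_1(s)=2s$. The treatment raises the surrogate, and $\mu=1/6$. Let $W_{kg}$ be the RBF process with variance $1$ and lengthscale $5$. Let $U_{kg}$ have covariance $\epsilon^2e^{-|s-t|}$ with $0<\epsilon\le1$, and take $\tau_g=1$, $N=n$ and $K\to\infty$.

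Direct integration gives $V\approx1.99+1.52\epsilon^2$, so $p_0$ lies between $0.45$ and $0.47$. Here $\alpha=2$ and $a_g=2\epsilon^2$. For every such $\epsilon$, Theorem 2 gives
$$
\widehat V=\{1+o_P(1)\}\,\frac{7\pi(1+\epsilon^2)}{2\epsilon}\sqrt{\frac{\log n}{6n}},\qquad \widehat p\to0 .
$$
For $\epsilon=1$ and $n=1000$, the leading term is about $0.75$, against a true variance of about $3.5$. This figure evaluates the asymptotic formula and is not a simulation result.

## 5 Discussion

A likelihood based on large studies is dominated by the many frequencies those studies resolve, while the resilience probability depends on a few low frequencies. The RBF family ties the two together through only two parameters. An error in the spectral tail can therefore erase the estimated heterogeneity of the treatment effect. When the average effect is positive, the resulting error favors trusting the surrogate.

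The fitted mean and error variance behave well in Theorem 1, so they give no warning. A direct check is to compare $\widehat V$ with the sample variance of the $\widetilde\Delta_k$. For large studies, the two-stage estimate can be used instead. Its noncentral $t$ interval still relies on normality of the study effects, but requires no choice of kernel.

Our results have limitations. They concern a scalar surrogate whose density is bounded below on an interval, and for cubic splines they require $\alpha<8$. They describe the global maximizer over (2), and say nothing about a local maximizer or a fit with a fixed lower bound on $\theta$. They also give no finite-sample error bound. The formulas can be informative only when $\Omega_{n,g}$ is large, and for a very small rough component this requires very large studies.

## Appendix A

*Proof of Theorem 1.* Steps 1–4 expand the likelihood of a single study. Step 5 locates the global maximizer, and Step 6 solves a score equation.

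*Conventions.* Fix an arm and drop $g$. Dividing the outcomes by $\tau$ changes the bounds in (2) by constant factors, which affects nothing below, so take $\tau=1$. Put
$$
J=\Omega_n=n^{1/\alpha+o(1)},\qquad r_n=\frac{2J\Lambda_n}{3\pi},
$$
and note that $anJ^{-\alpha}=2\Lambda_n/3$. Fix $\delta\in(0,1/8]$ with $\delta^{1-\alpha}>2\alpha$. Positive constants $c,C$ do not depend on $n$, $K$ or $\psi$. A quantity is *negligible* if it is $O(n^{-M})$ for every $M$.

Within a study, identify a function $u$ with its vector of values at the surrogates $S_1,\dots,S_n$, and let $|u|$ be the Euclidean norm of that vector. Write $\|u\|_{\mathbb R}$ for the $L^2(\mathbb R)$ norm and $\mathcal Fu(\omega)=\int u(s)e^{-i\omega s}ds$. The operator, Frobenius and trace norms of a matrix carry the subscripts $\mathrm{op}$, $F$ and $1$. Set
$$
e_\omega=(e^{i\omega S_j})_{j\le n},\qquad T(\varrho)=\frac1{2\pi}\int\varrho(\omega)\,e_\omega e_\omega^*\,d\omega .
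$$
With $A=\sqrt{2\pi}\sigma^2\theta$ and $\rho(\omega)=Ae^{-\theta^2\omega^2/2}$, the working covariance is $\Sigma=v^2I+T(\rho)$. Let $\langle\cdot\rangle$ denote an average over studies. Then $\widehat\psi$ minimizes $\langle\mathcal L\rangle$, where
$$
\mathcal L(\psi)=\log\det\Sigma+(Y-m_\beta)^\top\Sigma^{-1}(Y-m_\beta)-|\varepsilon|^2 .
$$
We may realize $U$ as $U^<+U^>$, a sum of independent stationary Gaussian processes whose spectral densities are $\rho^*$ restricted to $|\omega|\le\delta J$ and to $|\omega|>\delta J$. Then
$$
Y-m_\beta=x+z,\qquad x=m+W+U^<-m_\beta,\qquad z=U^>+\varepsilon .
$$

When $nA>1$, replace $(\sigma^2,\theta)$ by the smooth coordinates $\Lambda=\log(nA)$ and $\Omega=\sqrt{2\Lambda}/\theta$. In these coordinates,
$$
n\rho=e^{\Lambda\phi},\qquad\phi(\omega)=1-\omega^2/\Omega^2 .
$$
Define $\dot\Sigma=\partial\Sigma/\partial\Lambda=T(\phi\rho)$ and $\Gamma=\Sigma^{-1}\dot\Sigma\Sigma^{-1}$. With $\beta$ ranging as in (2), consider the regions
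$$
\mathcal R=\{\Lambda_n/2\le\Lambda\le(2b+2)\log n,\ \ \delta J\le\Omega\le J\log^3n,\ \ 1/2\le v^2\le2\},
$$
$$
\mathcal R_0=\{|\Lambda-\Lambda_n|\le\eta\log n,\ \ J/2\le\Omega\le2J,\ \ 1/2\le v^2\le2\}\subset\mathcal R,
$$
where $\eta=\min(1,\alpha-1,2\kappa+1-\alpha)/(2\alpha)$.

Terms written $O(\cdot)$ or $o(\cdot)$ have deterministic bounds that are uniform in $\psi$. We write $O_1(b_n)$ or $o_1(b_n)$ for a single-study quantity whose absolute value, maximized over the region under discussion, has expectation $O(b_n)$ or $o(b_n)$. By Markov's inequality, its average over studies is uniformly $O_P(b_n)$ or $o_P(b_n)$. This holds for any $K$ and does not require independence between studies.

The quadratic forms, traces and log determinants below are bounded by $n^C\Xi$ and are Lipschitz in $\psi$ with constant $n^C\Xi$, where $\Xi=1+|f|^2+|U^>|^2+|\varepsilon|^2$. We have $E\Xi^2=O(n^2)$, and $\Pr(\Xi>n^2)$ is negligible. Two consequences will be used throughout:

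- By Cauchy–Schwarz, an event of negligible probability contributes only $o_1(1)$.
- An inequality that fails with uniformly negligible probability at each fixed $\psi$ holds simultaneously for all $\psi$, up to an additive error of $1$, outside an event of negligible probability. To see this, take a union bound over a net of polynomial size.

*Step 1: Regularity of the design.* Divide $[0,1]$ into $\lfloor n/\log^2n\rfloor$ cells of equal length $w$. Call the design regular if every cell contains between $cnw$ and $Cnw$ surrogates. For suitable constants, Chernoff's bound shows that this fails with negligible probability. We work with regular designs in Steps 1–4.

For $s,t$ in one cell, $|u(s)|^2\le2|u(t)|^2+2w\int_{\rm cell}|u'|^2$. Average one of $s,t$ over the cell and the other over its surrogates, and sum over cells. This gives
$$
c\|u\|^2-Cw^2\|u'\|^2\le |u|^2/n\le C\|u\|^2+Cw^2\|u'\|^2. \tag{A.1}
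$$
Suppose $\mathcal Fu$ is supported in an interval $\mathcal I$ of length $1/w$ with center $\omega_0$. Applying (A.1) to $e^{-i\omega_0s}u(s)$ gives $|u|^2\le Cn\|u\|_{\mathbb R}^2$. By Plancherel's identity and duality, $\|T(\mathbf 1_{\mathcal I})\|_{\rm op}\le Cn$. Put $T_>=T(\rho^*\mathbf 1_{\{|\omega|>\delta J\}})$. Summing over such intervals, and using $J\le1/w$, we obtain
$$
\|T(\rho)\|_{\rm op}\le Cn\sigma^2(\theta+w),\qquad \|T_>\|_{\rm op}\le CnJ^{-\alpha}=O(\log n). \tag{A.2}
$$
The first bound holds for all $\sigma^2$ and $\theta$. Also $\operatorname{tr}T_>=O(J\log n)$.

*Step 2: Determinants and traces on $\mathcal R$.* We compare the model with a periodic one, as in the comparison of Toeplitz and circulant matrices (Chan and Strang, 1989). Let $\omega_j=2\pi j$. Let $F$ have columns $n^{-1/2}e_{\omega_j}$ for $|\omega_j|\le J\log^4n$. Since $wJ\log^4n\to0$, (A.1) shows that $G=F^*F$ satisfies $cI\preceq G\preceq CI$. We claim that, for $\varrho=\rho$ and $\varrho=\phi\rho$,
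$$
T(\varrho)=F\operatorname{diag}\{n\varrho(\omega_j)\}F^*+R+R', \tag{A.3}
$$
where $R$ is symmetric of rank $O(\log^3n)$ and $\|R'\|_{\rm op}$ is negligible.

Indeed, the kernel $k(t)$ with spectral density $\varrho$ is $e^{-t^2/(2\theta^2)}$ times a polynomial in $t/\theta$ of degree at most two, with coefficients $O(n^C)$. Poisson summation gives
$$
\sum_{j\in\mathbb Z}\varrho(\omega_j)e^{i\omega_jt}=\sum_{l\in\mathbb Z}k(t+l).
$$
For $|t|\le1$, the terms with $|\omega_j|>J\log^4n$ or $|l|\ge2$ have negligible sum. The entry $k(S_i-S_j\pm1)$ is negligible unless $S_i$ and $S_j$ lie within $\theta\log n$ of the appropriate opposite endpoints. On those two blocks, the argument of $k$ is at most $2\theta\log n$ in absolute value. The first $\lceil\log^3n\rceil$ terms of the exponential series therefore approximate $k$ with negligible error. The resulting polynomial kernel has rank $O(\log^3n)$, which proves (A.3).

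Let $\Sigma_\circ,\dot\Sigma_\circ,\Gamma_\circ$ be the matrices obtained by dropping $R+R'$. We have $|\phi|\le\log^2n$ for $|\omega|\le\Omega\log n$, and the remaining frequencies contribute negligibly. Hence
$$
\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_{\rm op}+\|\Gamma\|_{\rm op}=O(\log^2n), \tag{A.4}
$$
and the same holds for the periodic matrices.

By the resolvent identity, $\Sigma^{-1}-\Sigma_\circ^{-1}$ and $\Gamma-\Gamma_\circ$ are within negligible distance of matrices of rank $O(\log^3n)$. Their operator norms are $O(\log^2n)$, so their trace norms are $O(\log^5n)$.

On a subspace of codimension $O(\log^3n)$, the Rayleigh quotients of $\Sigma$ and $\Sigma_\circ$ differ negligibly. So do the generalized Rayleigh quotients of $(\dot\Sigma,\Sigma)$ and $(\dot\Sigma_\circ,\Sigma_\circ)$. By the Courant–Fischer theorem, the corresponding eigenvalues interlace with an index shift of $O(\log^3n)$, up to negligible errors. The eigenvalues of $\Sigma$ and $\Sigma_\circ$ lie in $[1/2,n^C]$. Together with (A.4), this shows that $\log\det\Sigma$ and $\operatorname{tr}(\Sigma^{-1}\dot\Sigma)$ differ from their periodic versions by $O(\log^5n)$.

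We now compute the periodic quantities. Put $\phi_j=\phi(\omega_j)$, $d_j=e^{\Lambda\phi_j}/v^2$, $X=\operatorname{diag}(d_j)$ and $\Theta=X^{1/2}GX^{1/2}$. Then $\Sigma_\circ=v^2(I+FXF^*)$ and $cX\preceq\Theta\preceq CX$. Elementary summation gives
$$
\sum_j(\phi_j)_+=\frac{2\Omega}{3\pi}+O(1),\qquad \sum_j|\phi_j|^le^{-\Lambda|\phi_j|}=O(\Omega/\Lambda^{l+1})\quad(l=0,1).
$$
The quantity $\log\det(I+\Theta)$ lies between $\sum\log(1+cd_j)$ and $\sum\log(1+Cd_j)$. The diagonal entries $t_j$ of $\Theta(I+\Theta)^{-1}$ lie between $cd_j/(1+cd_j)$ and $Cd_j/(1+Cd_j)$. Thus $|t_j-\mathbf 1\{\phi_j>0\}|\le Ce^{-\Lambda|\phi_j|}$. Moreover,
$$
\operatorname{tr}(I-v^2\Sigma_\circ^{-1})=\sum_jt_j,\qquad \operatorname{tr}(\Sigma_\circ^{-1}\dot\Sigma_\circ)=\sum_j\phi_jt_j .
$$
Finally, $\Gamma_\circ=v^{-2}\sum_j\phi_jd_jy_jy_j^*$, where $y_j$ is column $j$ of
$$
(I+FXF^*)^{-1}F=F(X^{-1}+G)^{-1}X^{-1}.
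$$
These two expressions give $|y_j|\le C\min(1,1/d_j)$, so $\|\Gamma_\circ\|_1\le C\sum_j|\phi_j|e^{-\Lambda|\phi_j|}$. Returning to the original matrices, we conclude that
$$
\log\det\Sigma=n\log v^2+\frac{2\Omega\Lambda}{3\pi}+O(\Omega),\qquad \operatorname{tr}(I-v^2\Sigma^{-1})=O(\Omega), \tag{A.5}
$$
$$
\operatorname{tr}(\Sigma^{-1}\dot\Sigma)=\{1+o(1)\}\frac{2\Omega}{3\pi},\qquad\|\Gamma\|_1=O(\Omega/\log^2n). \tag{A.6}
$$

*Step 3: High frequencies on $\mathcal R$.* Given the design, $z\sim N(0,Z)$ independently of $x$. Here $Z=I+T_>$ has operator norm $O(\log n)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that, for symmetric $M$ and $t\ge1$,
$$
\Pr\{|z^\top Mz-\operatorname{tr}(MZ)|>Ct\|Z\|_{\rm op}\|M\|_F\}\le2e^{-t}.
$$
Apply this with $t=\log^2n$ to $M=\Gamma$ and to $M=I-v^2\Sigma^{-1}$. Both have $\|M\|_F^2=O(\Omega)$, by (A.4)–(A.6). Also, $|z|^2-|\varepsilon|^2$ has conditional mean $\operatorname{tr}T_>$ and conditional variance $O(J\log^2n)$. It follows that
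$$
z^\top\Gamma z=O(\Omega/\log n)+o_1(1), \tag{A.7}
$$
$$
v^2z^\top\Sigma^{-1}z=|\varepsilon|^2+\operatorname{tr}(v^2\Sigma^{-1}T_>)+O(\Omega)+o_1(J). \tag{A.8}
$$
Given $x$ as well, the cross terms $x^\top\Sigma^{-1}z$ and $x^\top\Gamma z$ are centered normal. By (A.4), their variances are at most $C(\log^5n)\,x^\top\Sigma^{-1}x$. The normal tail bound and the arithmetic–geometric mean inequality give
$$
|x^\top\Sigma^{-1}z|+|x^\top\Gamma z|\le\frac{x^\top\Sigma^{-1}x}{\log n}+O_1(\log^8n). \tag{A.9}
$$

It remains to evaluate the trace in (A.8). For $\xi>0$, let $P_\xi$ project onto the span of $\{e_{\omega_j}:|\omega_j|\le\xi J\}$. Then
$$
\frac{\operatorname{tr}\{(I-P_\xi)T_>\}}{r_n}
=\frac34\int_{|t|>\delta}\frac{n\rho^*(tJ)}{\Lambda_n}\cdot\frac{|(I-P_\xi)e_{tJ}|^2}{n}\,dt. \tag{A.10}
$$
The first factor of the integrand tends to $\frac23|t|^{-\alpha}$ and is at most $C|t|^{-\alpha}$. The second lies in $[0,1]$. Fix $\xi$ and $t$.

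If $|t|<\xi$, approximate $e^{itJs}$ by its Fourier partial sum on $[0,1]$. Since $q$ is bounded, the second factor has expectation at most
$$
C\sum_{|\omega_j|>\xi J}(tJ-\omega_j)^{-2}\to0 .
$$
If $|t|>\xi$, the bound $G\succeq cI$ gives
$$
E\frac{|P_\xi e_{tJ}|^2}{n}\le C\sum_{|\omega_j|\le\xi J}\Big\{|\mathcal Fq(tJ-\omega_j)|^2+\frac1n\Big\}+o(1).
$$
This also tends to zero. For $q\in C^1[0,1]$, use $|\mathcal Fq(\omega)|\le C/|\omega|$. For general $q$, approximate it in $L^2[0,1]$ by such a function and apply Bessel's inequality to the difference.

By dominated convergence, (A.10) converges in mean to $\max(\xi,\delta)^{1-\alpha}/(\alpha-1)$. Both (A.10) and its limit are monotone in $\xi$, and the limit is continuous and vanishes at infinity. Using a finite grid, we see that the error is $o_1(1)$ uniformly over $\xi\ge\delta/2$.

From now on put $\xi=\Omega/J$ and $\lambda=\Lambda/\Lambda_n$. Fix $\epsilon\in(0,1/2)$. The $d_j$ tend uniformly to infinity for $|\omega_j|\le(1-\epsilon)\Omega$, and to zero for $|\omega_j|>(1+\epsilon)\Omega$. Since $cI\preceq G\preceq CI$,
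$$
\{1-o(1)\}(I-P_{(1+\epsilon)\xi})\preceq v^2\Sigma_\circ^{-1}\preceq I-P_{(1-\epsilon)\xi}+o(1)I .
$$
Replacing $\Sigma_\circ$ by $\Sigma$ changes the trace against $T_>$ by $O(\log^6n)$. Letting $\epsilon\downarrow0$ and using (A.8) and (A.9), we obtain
$$
(Y-m_\beta)^\top\Sigma^{-1}(Y-m_\beta)=\frac{|\varepsilon|^2}{v^2}+\frac{r_n\xi^{1-\alpha}}{(\alpha-1)v^2}+\{1+o(1)\}x^\top\Sigma^{-1}x+O(\Omega)+o_1(r_n). \tag{A.11}
$$

*Step 4: Low frequencies on $\mathcal R_0$.* Let $\gamma=1+|\beta|^2$. We show that
$$
A\,x^\top\Sigma^{-1}x=\|f-m_\beta\|^2+\gamma\,o_1(1),\qquad
A\,x^\top\Gamma x=\|f-m_\beta\|^2+\gamma\,o_1(1). \tag{A.12}
$$
Since $E\|U^>\|^2\to0$, it suffices to prove this with $\|x\|^2$ on the right. Define
$$
[u]^2=\frac1{2\pi}\int|\mathcal Fu(\omega)|^2e^{\Lambda\omega^2/\Omega^2}d\omega,
$$
which is $A$ times the squared reproducing kernel norm for $\rho$. The usual ridge regression identity states that
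$$
Q:=A\,x^\top\Sigma^{-1}x=\min_u\{Av^{-2}|x-u|^2+[u]^2\},
$$
and that the minimizer $u_*$ satisfies $\mathcal Fu_*(\omega)=\rho(\omega)e_\omega^*\Sigma^{-1}x$.

We first bound $Q$ from above. Extend $x$ to the line by Assumption 3. Fix $\epsilon>0$ and a smooth cutoff $0\le\chi\le1$ that equals $1$ on $[0,1]$ and vanishes outside $[-\epsilon,1+\epsilon]$. Let $y=\chi x$, and obtain $y_0$ by deleting the frequencies of $y$ with $|\omega|>J/4$. We have
$$
E|\mathcal F(\chi U^<)(\omega)|^2=\frac1{2\pi}\int_{|t|\le\delta J}|\mathcal F\chi(\omega-t)|^2\rho^*(t)\,dt .
$$
This is at most $C(1+|\omega|)^{-\alpha}$, and its integral over $|\omega|>J/4$ is negligible. The rest of $y$ is a linear combination of $\chi W$ and the $\chi B_l$. These lie in $H^\kappa$, and the coefficients are $O(\sqrt\gamma)$. Therefore
$$
\|y-y_0\|_{\mathbb R}^2=\gamma\,O_1(J^{-2\kappa}),\qquad
\int_{|\omega|>J/\log n}|\mathcal Fy|^2=\gamma\,O_1\{(J/\log n)^{1-\alpha}\}.
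$$
The design is independent of $y$ and has bounded density. Our choice of $\eta$ makes $AnJ^{-2\kappa}\to0$. Treating each term of the linear combination separately, we get $A|x-y_0|^2=\gamma\,o_1(1)$.

The weight in $[y_0]^2$ is $1+o(1)$ for $|\omega|\le J/\log n$. It is at most $e^{\Lambda/4}\le e^{\Lambda_n/2}$ for $|\omega|\le J/4$, while $(J/\log n)^{1-\alpha}=e^{-\{1+o(1)\}\Lambda_n}$. Hence $[y_0]^2\le\|y\|_{\mathbb R}^2+\gamma\,o_1(1)$. The expectation of $\sup_\beta(\|y\|_{\mathbb R}^2-\|x\|^2)/\gamma$ tends to zero with $\epsilon$, uniformly in $n$. Since $Q$ does not depend on $\epsilon$,
$$
Q\le\|x\|^2+\gamma\,o_1(1).
$$

For the lower bound, keep one cutoff fixed and let $u=u_*-y_0$. The preceding bounds give $A|u|^2=\gamma\,O_1(1)$ and $[u]^2=\gamma\,O_1(1)$. Also $\|u'\|^2\le\Omega^2[u]^2$. Since $nA\to\infty$ and $w\Omega\to0$, (A.1) gives $\|u\|^2=\gamma\,o_1(1)$. Thus $\|u_*-x\|^2=\gamma\,o_1(1)$, and
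$$
\|x\|^2-\gamma\,o_1(1)\le\|u_*\|_{\mathbb R}^2\le[u_*]^2\le Q\le\|x\|^2+\gamma\,o_1(1). \tag{A.13}
$$
This proves the first half of (A.12).

For the second half, write $t=\omega^2/\Omega^2$. The formula for $\mathcal Fu_*$ gives
$$
[u_*]^2-A\,x^\top\Gamma x=\frac1{2\pi}\int t\,e^{\Lambda t}|\mathcal Fu_*|^2d\omega .
$$
Let $t_0$ be a large constant. For $t\le t_0$ we have $te^{\Lambda t}\le(1+t_0)(e^{\Lambda t}-1)$. This range contributes at most $(1+t_0)([u_*]^2-\|u_*\|_{\mathbb R}^2)$, which is $\gamma\,o_1(1)$ by (A.13). For $t>t_0$, use $|e_\omega^*\Sigma^{-1}x|^2\le2nQ/A$. This range contributes at most $CQ\int_{t>t_0}te^{\Lambda(1-t)}d\omega$, which is $o(1)Q$ if $t_0$ is large enough. This completes the proof of (A.12).

*Step 5: Location of the maximizer.* Let $\overline v^2=\langle|\varepsilon|^2\rangle/n$, which tends to $1$ in probability. Put $\mathcal L_0=n(\log\overline v^2+1-\overline v^2)\le0$. By (A.5) and (A.11), uniformly on $\mathcal R$,
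$$
\begin{aligned}
\langle\mathcal L\rangle-\mathcal L_0={}&n\Big(\frac{\overline v^2}{v^2}-1-\log\frac{\overline v^2}{v^2}\Big)+\{1+o(1)\}\langle x^\top\Sigma^{-1}x\rangle\\
&+r_n\Big[\{1+o(1)\}\lambda\xi+\frac{\xi^{1-\alpha}}{(\alpha-1)v^2}+o_P(1)\Big].
\end{aligned}\tag{A.14}
$$
Consider the point $\beta=\beta^*$, $\lambda=\xi=1$, $v^2=\overline v^2$. It lies in $\Psi_n\cap\mathcal R_0$ with probability tending to one, and it has $1/A=n^{1/\alpha}=o(r_n)$. Hence (A.12) and (A.14) give
$$
\langle\mathcal L(\widehat\psi)\rangle\le\mathcal L_0+r_n\Big\{\frac{\alpha}{\alpha-1}+o_P(1)\Big\}. \tag{A.15}
$$

To exclude points outside $\mathcal R$, we use the standard Hellinger affinity argument (see, for example, Wong and Shen, 1995). The variable $e^{-\mathcal L/4}$ is the square root of the likelihood ratio of $N(m_\beta,\Sigma)$ to $N(f,I)$. Given $f$ and the design, its expectation is $e^{-\mathcal B/4}$, where
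$$
\mathcal B=(f-m_\beta)^\top(\Sigma+I)^{-1}(f-m_\beta)+2\sum_{j=1}^n\log\frac{1+s_j}{2\sqrt{s_j}}
$$
and the $s_j$ are the eigenvalues of $\Sigma$. Every term of $\mathcal B$ is nonnegative. Markov's inequality and a net give $\mathcal L\ge\mathcal B-O_1(\log^2n)$ on all of $\Psi_n$. By (A.15), $\langle\mathcal B(\widehat\psi)\rangle\le CJ\log n$ with probability tending to one.

Because $U$ has a nonzero spectral density, its values at $L+1$ distinct points are nondegenerate normal. Hence $\min_\beta\|f-m_\beta\|^2>0$ almost surely. By the law of large numbers, $\min_\beta|f-m_\beta|^2/n$ converges to this quantity.

Fix $\epsilon>0$. By Markov's inequality, there is $c_\epsilon>0$ such that the following holds for large $n$ with probability at least $1-\epsilon$: three quarters of the studies have regular designs and have both minima at least $c_\epsilon$. In particular $1/D=O_P(1)$. Also $D\le\langle\|f-m\|^2\rangle=O_P(1)$. One of these studies must have $\mathcal B(\widehat\psi)\le CJ\log n$. We argue within that study, at $\psi=\widehat\psi$.

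First, $v^2\le2$, since otherwise all $s_j>2$ and $\mathcal B\ge cn$. Put $\theta_+=\max(\theta,w)$. The quadratic term of $\mathcal B$ and (A.2) then give
$$
n\sigma^2\theta_+\ge \frac{c\,c_\epsilon n}{J\log n}=n^{1-1/\alpha+o(1)}. \tag{A.16}
$$

Next, $\theta_+\ge c/(J\log^2n)$. To prove this we may suppose $\theta_+\le1/J$. Choose at least $c/(\theta_+\log n)$ intervals in $[0,1]$ of length $2\theta_+$, separated by gaps of length $\theta_+\log n$. Each contains at least $cn\theta_+$ surrogates. From each interval, form a group consisting of all its surrogates if $\theta\ge w$, and of a single surrogate otherwise.

The normalized indicator vectors of these groups are orthonormal. The compression of $T(\rho)$ to them has negligible off-diagonal entries. Its diagonal entries are at least $cn\sigma^2\theta_+/\log^2n$, which diverges by (A.16). Thus at least $c/(\theta_+\log n)$ of the $s_j$ exceed $2$. The bound on $\mathcal B$ now proves the claim.

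Since $wJ\log^2n\to0$, it follows that $\theta=\theta_+$. Using (A.16) and (2), we get
$$
\Lambda_n-O(\log\log n)\le\Lambda\le(2b+2)\log n,\qquad\Omega\le J\log^3n. \tag{A.17}
$$
Raising $\Omega$ to $\max(\Omega,\delta J)$ at fixed $\Lambda$ can only increase $T(\rho)$. So (A.3) shows that $T(\rho)$ has $o(n)$ eigenvalues above $1/4$. If $v^2<1/2$, then half of the $s_j$ are below $3/4$ and $\mathcal B\ge cn$. Hence $v^2\ge1/2$.

Finally, suppose $\Omega<\delta J$. We have $\log\det\Sigma\ge n\log v^2$, and the quadratic form in $\mathcal L$ is at least its value at $\Omega=\delta J$. Averaging (A.11) over studies gives
$$
\langle\mathcal L\rangle-\mathcal L_0\ge r_n\Big\{\frac{\delta^{1-\alpha}}{2(\alpha-1)}-o_P(1)\Big\}.
$$
By our choice of $\delta$, this contradicts (A.15).

Since $\epsilon$ was arbitrary, $\widehat\psi\in\mathcal R$ with probability tending to one, and $\widehat\lambda\ge1-o_P(1)$ by (A.17). Now compare (A.14) with (A.15). As $r_n=o(n)$, we first obtain $\widehat v^2\to1$. The function $\xi+\xi^{1-\alpha}/(\alpha-1)$ has its unique minimum $\alpha/(\alpha-1)$ at $\xi=1$. Therefore
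$$
\widehat\Omega/J\to1,\qquad\widehat\Lambda/\Lambda_n\to1
$$
in probability. This proves the assertions about $\widehat v^2$ and $\widehat\theta=(2\widehat\Lambda)^{1/2}/\widehat\Omega$. It also gives $\widehat\sigma^2=n^{o_P(1)}$. Thus, with probability tending to one, $\widehat\psi\in\mathcal R_0$ and the covariance parameters are interior to (2).

*Step 6: The mean and the process variance.* At the fitted covariance parameters, $\widehat\beta$ minimizes $\widehat A\langle x^\top\Sigma^{-1}x+2x^\top\Sigma^{-1}z\rangle$. On $\mathcal R_0$ we have $A\le n^{-1/(2\alpha)}$. By (A.9) and (A.12), this objective equals
$$
D+\|\overline m-m_\beta\|^2+(1+|\beta|^2)\,o_P(1),
$$
uniformly in $\beta$. The coefficient vector $\overline\beta$ of $\overline m$ is $O_P(1)$, and $\|\overline m-m_\beta\|^2\ge c|\beta-\overline\beta|^2$. Hence $\widehat\beta-\overline\beta\to0$ in probability, which proves the assertion about $\widehat m$.

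The score equation for $\Lambda$, with $\Omega$, $\beta$ and $v^2$ held fixed, is
$$
\langle\operatorname{tr}(\Sigma^{-1}\dot\Sigma)\rangle=\langle x^\top\Gamma x+2x^\top\Gamma z+z^\top\Gamma z\rangle .
$$
By (A.6), (A.7), (A.9) and (A.12), it reads
$$
\{1+o_P(1)\}\frac{2J}{3\pi}=\frac{D+o_P(1)}{\widehat A}.
$$
Since $1/D=O_P(1)$, we conclude that
$$
\sqrt{2\pi}\,\widehat\sigma^2\widehat\theta=\widehat A=\{1+o_P(1)\}\frac{3\pi D}{2J}. \tag{A.18}
$$
Substituting $\widehat\theta=\{1+o_P(1)\}\sqrt{2\Lambda_n}/J$ gives the limit of $\widehat\sigma^2$. ∎

## Appendix B

*Proof of Theorem 2.* Fix an arm and condition on the completed studies. The fitted kernel is $\widehat A\varphi_{\widehat\theta}(s-t)$, where $\varphi_\theta$ is the $N(0,\theta^2)$ density. The off-diagonal terms in (3) have conditional mean
$$
(1-1/N)\,\widehat A\int h\,(h*\varphi_{\widehat\theta})=\{1+o_P(1)\}\widehat A\|h\|^2,
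$$
because $\widehat\theta\to0$. Since $h$ is bounded, the variance formula for a U-statistic bounds their conditional variance by $C(\widehat A^2/N+\widehat\sigma^2\widehat A/N^2)$. Their fluctuation is therefore $o_P(\widehat A+1/N)$. The remaining terms sum to $(\widehat\sigma^2+\widehat v^2)/N=\{\tau^2+o_P(1)\}/N$. Summing over arms and using (A.18) gives $\widehat V/V_n\to1$.

Theorem 1 and the law of large numbers for the $B_l$ give $\widehat\mu=\overline\mu+o_P(1)$. The variable $\overline\mu$ is normal, possibly degenerate, with mean $\mu\ne0$ and variance $C/K$. It is thus bounded and bounded away from zero in probability, uniformly in $K$. It tends to $\mu$ if $K\to\infty$. All remaining claims follow from $V_n\to0$ and $-\log\Phi(-t)\sim t^2/2$ as $t\to\infty$. ∎

*Proof of Theorem 3.* (i) Appendix A uses only the marginal law of each study. It therefore applies to a bootstrap resample, under the joint law of the data and the resampling. In each arm, the refitted process variance tends to zero and the refitted error variance tends to $\tau_g^2$. The projected average of the resampled curves has coefficients with mean $\beta_g^*$ and variance $O(1/K)$. So the refitted mean tends to $m_g$.

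It follows that the bootstrap version of $\widehat\mu$ tends to $\mu$. The bound $\widehat V\le\sum_g(\widehat\sigma_g^2+\widehat v_g^2/N)$ shows that the bootstrap version of $\widehat V$ tends to zero. Hence each bootstrap replicate of $\widehat p$ tends to zero in probability. By Markov's inequality, so does the fraction of replicates exceeding $p_0/2$. The upper end of the percentile interval is therefore below $p_0$ with probability tending to one.

(ii) Except with negligible probability, every bin contains at least $c\sqrt n$ observations. Consequently,
$$
\sup_sE\{\widetilde f_{kg}(s)-f_{kg}(s)\}^2\le\sup_{|s-t|\le n^{-1/2}}E\{f_{kg}(s)-f_{kg}(t)\}^2+O(n^{-1/2})\to0 .
$$
With Assumption 4, this gives $E(\widetilde\Delta_k-\Delta_k)^2\to0$. The sample mean and standard deviation of the $\widetilde\Delta_k$ therefore differ by $o_P(1)$ from those of the $\Delta_k$, for any $K\ge2$. The $\Delta_k$ are independent $N(\mu,V)$ variables, and $\mu/\sqrt V=-\Phi^{-1}(p_0)$. Both claims follow. ∎
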